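# Optimal Public Partitions for Watermarking Entire Texts

Claude

*Autonomous unpublished manuscript*

## Abstract

A watermark for a large language model (LLM) can be built by coupling secret side information with a public partition of the vocabulary, so that the detector needs only bin labels. We determine what this design can achieve when entire texts are partitioned into $k$ bins and tokens are sampled one at a time. We optimize over the text length, partition, side information, test and coupling, against the worst model satisfying a min-entropy constraint.

If the model may depend on the partition, token-level watermarks are incompressible. On a vocabulary of size $m$, each bit of evidence costs $\Theta(\log m)$ bits of bin label. If a small fraction of low-entropy tokens must be tolerated, then quoting the text verbatim is asymptotically optimal, including the leading constant.

If the model is fixed before the partition is drawn, we obtain the exact large-vocabulary trade-off between the two error exponents. Each bit of bin label then carries $J$ bits of evidence, where $J<1$ is the extropy of the worst-case next-token distribution. A sampler that can look ahead suffers neither loss.

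## 1 Introduction

An LLM produces text by repeatedly computing a next-token distribution and sampling from it. A watermark correlates these samples with secret side information $S$. A detector who knows $S$, but not the model, can then recognize the text [3–6].

Tsur et al. [1] analyzed this problem for a single token. They partition the vocabulary into $k$ bins using public randomness and couple the bin label with $S$. They then compute the max-min detection probability under a min-entropy constraint. They leave the general sequential problem, and the regime in which the text distribution may be perturbed, to future work.

The general sequential form of their design has three steps.

1. *Generation.* Each token is sampled using $S$, the current next-token distribution and the past.
2. *Partition.* A public map, independent of $S$, assigns the whole text to one of $k$ bins. We call the bin label the *digest*.
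3. *Detection.* The detector decides from the digest and $S$.

This form covers a user who sends the key holder a hash in place of a confidential document, and an archive that stores a sketch to be tested later. It also covers every detector that is invariant under a fixed class of rewritings, such as a detector that reads only a semantic hash.

A digest of $\log k$ nats can supply at most $\log k$ nats of evidence. We ask how much of that a token-level coupling can obtain.

### 1.1 Main Contributions

Say that a family of schemes has *efficiency* $\rho$ if its false-positive probability is at most $k^{-\rho}$ while its miss probability and perception vanish. For large vocabularies, the optimal efficiency is as follows.

| Sampler | Model is chosen | Optimal efficiency |
|---|---|---|
| Sees the whole model | before or after the partition | $1$ (Proposition 1) |
| Token-level | after the partition | $\Theta(1/\log m)$ (Theorems 1 and 2) |
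| Token-level | before the partition | the extropy $J$ (Theorem 3) |

Theorem 1 is a non-asymptotic impossibility result for every text length. Its proof watermarks an already watermarked source repeatedly with independent keys, all of which must share one digest. Theorem 2 finds the exact constant for schemes that tolerate a few low-entropy tokens. The identity partition attains it.

Theorem 3 treats the order of play used in [1]. It gives the optimal miss exponent at every false-positive exponent, and hence the sequential max-min detection probability. The converse rests on a sharp moment inequality for weighted averages, Theorem 4. All our converses allow positive perception.

**Related Work.** The closest work is [1], whose follow-up [2] optimizes per-token scores. Huang et al. [7] and He et al. [8] give limits for sequence-level couplings. For token-level samplers, Lattimore [9] bounds the required text length and Gilani et al. [10] derive a single-letter capacity. Both use random next-token distributions in their converses, as we do, but their detectors read the whole text. Semantic watermarks steer a hash by rejection sampling [11], and Zhao [12] discusses the difficulty of controlling a global sketch in one pass. Ahlswede and Csiszár [13] study testing against independence from compressed data. There the joint law is a fixed product, whereas here it is designed and may have memory.

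Several proof ideas come from elsewhere. Proposition 1 combines deterministic condensing of Chor–Goldreich sources [14, 15] with Gumbel-max sampling [4]. Layered watermarks appear as a construction in [6], and our use of the chain rule resembles correlation rounding [16]. Lemma 1 adapts a martingale argument of Maurer and Pietrzak [17]. The converse in Theorem 3 is a sphere-packing argument with an adaptively chosen order, as in [18]. It is also related to reverse hypercontractivity [19] and to monotonicity under wirings [20].

## 2 Optimal Sequential Watermarking

### 2.1 Problem Setting

Logarithms are natural unless a base is shown. The vocabulary is $\mathcal X=[m]$, and $\mathbf e_x$ is the point mass at $x$. A *model* $Q$ specifies a distribution $Q(\cdot\mid h)$ for every prefix $h$. During generation we write $Q_i=Q(\cdot\mid X^{i-1})$.

Fix $\lambda\in(0,1)$. A distribution is *admissible* if all its masses are at most $\lambda$. Let $\mathcal Q_\lambda$ be the set of models whose next-token distributions are all admissible. Put
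$$d=\lceil 1/\lambda\rceil,\qquad q=(\lambda,\dots,\lambda,\,1-(d-1)\lambda)\in\mathbb R^d,$$
and assume $m\ge d$. The admissible distributions form a polytope. Its *vertices* are the distributions $\sum_j q_j\mathbf e_{t_j}$ with $t_1,\dots,t_d$ distinct.

As in [1], Alice generates the text, Bob holds the side information, and Charlie observes without it.

**Definition 1 (Scheme).** A $k$-bin token-level scheme consists of:

- a length $n$, finite-valued public randomness $B$, and independent side information $S$ of arbitrary size;
- a sampler that draws $X_i$ from a kernel depending on $(B,S,Q_1,X_1,\dots,X_{i-1},Q_i)$;
- a digest $Y=f(X^n,B)\in[k]$;
- a test $g(Y,S,B)\in\{0,1\}$, where $1$ means "watermarked."

Samplers with private random state are included, since that state can be integrated out. The sampler may also use secret partitions or hashes. Only the digest must be computable without $S$.

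### 2.2 Detection and Perception

**Definition 2 (Errors).** Fix a model $Q$ and a value $B=b$.

- $\alpha(Q,b)$ is the probability that Bob accepts a text drawn from $Q$ independently of $S$.
- $\beta(Q,b)$ is the probability that he rejects Alice's text.
- $\delta(Q,b)$ is the total variation distance between $Q$ and the law of Alice's text, averaged over $S$.

The detection and perception probabilities of [1] are
$$R_d=1-\tfrac12\mathbb E[\alpha(Q,B)+\beta(Q,B)],\qquad R_p=\tfrac12+\tfrac12\mathbb E\,\delta(Q,B).$$
*Zero perception* means $\delta=0$.

There are two orders of play. An *oblivious* model is fixed before $B$ is drawn. An *adaptive* model may depend on $B$, as when a user chooses a prompt knowing the public partition. Our adaptive results apply to each value of $B$ separately, so we suppress $B$ when stating them.

For comparison, a sampler with full lookahead loses almost nothing, even against adaptive models.

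**Proposition 1 (Sequence-level benchmark).** Fix $m,\lambda$ and $\eta\in(0,1)$, and suppose Alice sees the whole model. For all large $k$, a fixed $k$-bin partition of texts of length $O(\log k)$ achieves
$$\alpha(Q)\le k^{-1+\eta},\qquad \beta(Q)\le\eta,\qquad \delta(Q)=0\qquad\text{for all }Q\in\mathcal Q_\lambda .$$

### 2.3 Characterizing the Trade-off for Adaptive Models

**Theorem 1 (Incompressibility).** Suppose a $k$-bin token-level scheme, of any length, satisfies $\alpha(Q)\le\alpha$, $\beta(Q)\le\beta$ and $\delta(Q)\le\delta$ for all $Q\in\mathcal Q_\lambda$, where $\alpha,\beta,\delta\le1$. Then
$$\Big(1-\beta-\delta\log\frac e\delta\Big)\log\frac1\alpha\ \le\ \frac{\log k}{\lfloor\log_d m\rfloor}+\log 2. \tag{1}$$

For example, take $m=2^{17}$ and $\lambda\ge\frac12$. Each additional bit of evidence costs at least 17 bits of digest, the length of a whole token. In Proposition 1 it costs about one bit.

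**Remark 1.** The proof can start from any base model whose next-token probabilities are at most $d^{-N}$. The right side of (1) then becomes $H(Y)/N+\log2$, with the entropy computed under the base model. The hard models average to the base model, so they produce only texts that it can produce.

We next find the exact constant, for schemes that still work when a few tokens violate the entropy constraint.

**Definition 3 (Tolerance).** A scheme is $\gamma$-tolerant with errors $(\alpha,\beta,\delta)$ if every model $Q$ satisfies $\alpha(Q)\le\alpha$, $\delta(Q)\le\delta$ and
$$\Pr[\text{Bob rejects, and at most }\gamma n\text{ of }Q_1,\dots,Q_n\text{ are inadmissible}]\le\beta .$$
Let $\rho^\star(m,\gamma)$ be the supremum of the $\rho$ for which such schemes exist with $k\to\infty$, $\alpha\le k^{-\rho}$ and $\beta,\delta\to0$.

The constant is a one-shot quantity. Let $U_1,\dots,U_d$ be i.i.d. with law $\nu$ on a finite set, and let $W$ be independent of them. Let $Z\in[d]$ be any random index with marginal law $q$. Define
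$$C(\lambda)=\sup\ \mathbb E_W\, D\big(P_{U_Z\mid W}\,\|\,\nu\big), \tag{2}$$
where the supremum is over all these choices. The density $r_W=dP_{U_Z\mid W}/d\nu$ is at most $d$, and $0<C(\lambda)\le\log d$.

**Theorem 2 (Verbatim text is optimal).** For every $\gamma\in(0,1)$,
$$(1-\gamma)C(\lambda)-H_2(\gamma)\ \le\ \rho^\star(m,\gamma)\log m\ \le\ C(\lambda)+o(1)\qquad(m\to\infty),$$
where $H_2$ is binary entropy. The lower bound holds for every $m$, with zero perception and $f(x^n)=x^n$. If $\lambda=1/d$, then $C(\lambda)=\log d-1+1/d$.

The two bounds meet as $\gamma\to0$. Thus a $k$-valued digest of an arbitrarily long text is asymptotically worth no more than $\log_m k$ tokens quoted verbatim. The value $C(\frac12)=\log2-\frac12$ agrees with the per-token capacity found in [10].

## 3 A Watermarking Scheme for Oblivious Models

In this section
$$\alpha=\sup_{Q\in\mathcal Q_\lambda}\mathbb E\,\alpha(Q,B),$$
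and $\beta,\delta$ are defined in the same way. Compression now becomes possible.

### 3.1 Optimal Randomized Partition: Budgeted Avoidance

Divide the text into $N$ blocks, each made of $V$ windows of $L$ tokens. The public randomness marks one uniformly random *red* token $B_i$ at each position, independently across positions. A window is *clean* if $X_i\ne B_i$ throughout it. The side information consists of independent uniform variables $S_{j,w}\in[0,1]$, one for each window $w$ of each block $j$. Set $S_{j,0}=1$.

> **Algorithm 1: Budgeted Avoidance**
>
> **Alice.** At the start of window $(j,w)$, set $\Pi=1$. At each position $i$ of the window:
>
> 1. If a red token has already been emitted in this window, sample from $Q_i$.
> 2. Otherwise update $\Pi\leftarrow\Pi\,(1-Q_i(B_i))$. If $S_{j,w}>\Pi$, emit $B_i$. If not, sample from $Q_i$ conditioned on avoiding $B_i$.
>
> **Digest.** For each block $j$, let $Y_j$ be the index of its first clean window, or $0$ if there is none.
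>
> **Bob.** Accept if $\prod_j S_{j,Y_j}$ is at most a threshold.

Condition on $B$ and on a past in which the current window is still clean. Before the update, $S_{j,w}$ is uniform on $[0,\Pi]$. The red token is therefore emitted with probability exactly $Q_i(B_i)$, and the scheme has zero perception.

Anyone can locate a clean window. Only Bob can check that its secret is unusually small.

### 3.2 Theoretical Analysis of the Scheme

For $s\ge1$ and $\rho>0$, define
$$\theta(s)=\sum_{j=1}^d\big(1-(1-q_j)^s\big),\qquad E(\rho)=\max_{s\ge1}\big[\theta(s)-1-(s-1)\rho\big]. \tag{3}$$
For integer $s$, the number $\theta(s)$ is the expected number of distinct tokens in $s$ draws from $q$. The function $\theta$ is concave, $\theta(1)=1$, and
$$J=\theta'(1)=-\sum_j(1-q_j)\log(1-q_j)<1$$
is the *extropy* of $q$ [21]. Hence $E(\rho)>0$ exactly when $\rho<J$.

**Theorem 3 (Optimal error exponents).**

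**(a)** Fix $m$, $0<\rho<J$ and $\eta>0$. For all large $k$, Algorithm 1 can be configured with at most $k$ bins and $n=O(\log k)$ so that
$$\alpha\le k^{-\rho},\qquad \beta\le k^{-E(\rho)+\eta},\qquad\delta=0 .$$

**(b)** For every $\rho>0$ there is a constant $K=K(\lambda,\rho)$ such that, if $m\ge K$, every $k$-bin token-level scheme with $\alpha\le k^{-\rho}$ satisfies
$$\beta+\delta\ \ge\ k^{-E(\rho)-K/m-o(1)} .$$
If $\rho>J$, then moreover $\beta+\delta\ge1-o(1)$. The $o(1)$ terms vanish as $k\to\infty$ with $m$ fixed, uniformly over all schemes and text lengths.

The converse involves only $\beta+\delta$, so perception is no more useful than an equal allowance of missed detections.

Let $R_d^\star(k)$ be the supremum of $\inf_{Q\in\mathcal Q_\lambda}R_d$ over all $k$-bin token-level schemes with zero perception.

**Corollary 1 (Sequential max-min detection).** Let $\rho_{\rm B}=\max_{s\ge1}(\theta(s)-1)/s$. For large $m$,
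$$k^{-\rho_{\rm B}-O(1/m)-o(1)}\ \le\ 1-R_d^\star(k)\ \le\ k^{-\rho_{\rm B}+o(1)} .$$

Indeed, $1-\inf_Q R_d$ lies between $\frac12\max(\alpha,\beta)$ and $\max(\alpha,\beta)$, and $E(\rho_{\rm B})=\rho_{\rm B}$.

For $\lambda=\frac12$ we have $J=\log2$ and $\rho_{\rm B}\approx0.259$. By contrast, applying the coupling of [1] to a long text as a single symbol gives error close to $1/(2k)$. That requires lookahead, and no amount of additional text makes up for its absence.

### 3.3 Optimizing the Partition

The next inequality explains why a single red token per position is the right choice. It says that a nonnegative function is smoothed most by random averaging when it is constant apart from rare zeros.

**Theorem 4 (Sharp moment inequality).** Let $q$ be any probability vector with $d\ge2$ positive entries. Let $s\ge1$ be real, and let $\theta=\theta(s)$ be given by (3). For bounded nonnegative i.i.d. variables $F_1,\dots,F_d$,
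$$\Big\|\sum_j q_jF_j\Big\|_s\ \ge\ \|F_1\|_{s/\theta}. \tag{4}$$
The order $s/\theta$ cannot be increased.

In the converse, $F$ is a power of the probability of ending in a given bin, viewed as a function of the next token. In a window of Algorithm 1, the probability of staying clean has exactly the extremal form.

## 4 Conclusion

Coupling side information with a public partition is nearly lossless for a sampler that sees the whole model. For token-level samplers, its efficiency falls to the extropy against oblivious models. Against adaptive models it falls to that of verbatim quotation. In particular, detectors that read only a fixed semantic hash inherit these limits.

These are worst-case results, and we do not claim that a given LLM can be prompted to realize the hard models. The constant in $n=O(\log k)$ in Theorem 3(a) is large. Without tolerance, our bounds place the constant of Theorem 2 between $C(\lambda)$ and $\log d$ but do not determine it. Interactive detection, and public parameters that depend on the key, lie outside our setting.

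## A Proofs of Theoretical Results

### A.1 Proof of Proposition 1

Set
$$n_1=\Big\lceil\frac{2\log k}{\log(1/\lambda)}\Big\rceil,\quad D=\lceil n_1\log_2m\rceil+2,\quad n_2=\Big\lceil\frac{2\log D}{\log(1/\lambda)}\Big\rceil,\quad \Gamma=2m^{n_2}.$$
Then $\Gamma=(\log k)^{O(1)}$. Choose $f:\mathcal X^{n_1}\times\mathcal X^{n_2}\to[k]$ uniformly at random.

For $T\subseteq[k]$ with $|T|\le k/\Gamma$, call a prefix in $\mathcal X^{n_1}$ *bad for $T$* if at least $D$ of its completions map into $T$. Prefixes are bad independently, each with probability at most $(m^{n_2}/\Gamma)^D=2^{-D}$. The probability that some such $T$ has $k$ bad prefixes is at most $2^k(m^{n_1}2^{-D})^k<1$. Fix an $f$ for which this does not occur.

Let $p$ be the law of the digest under $Q\in\mathcal Q_\lambda$. The set $T=\{y:p(y)>\Gamma/k\}$ has at most $k/\Gamma$ elements, so
$$p(T)\le k\lambda^{n_1}+D\lambda^{n_2}\le 1/k+1/D.$$

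Let $S=(S_y)_{y\in[k]}$ consist of independent standard exponentials. Alice selects $Y=\arg\min_y S_y/p(y)$ and samples from $Q$ conditioned on that digest. Then $Y\sim p$, so perception is zero. Also, $S_Y/p(Y)$ is a standard exponential independent of $Y$.

Bob accepts if $S_Y\le k^{-1+\eta}$. This gives $\alpha(Q)\le k^{-1+\eta}$ and $\beta(Q)\le p(T)+e^{-k^\eta/\Gamma}\to0$. ∎

### A.2 Proof of Theorem 1

We first reduce to zero perception.

**Lemma 1.** Every token-level sampler can be replaced by a token-level sampler with zero perception on all models. On a model $Q$, the two can be run with the same $S$ so that their outputs differ with probability at most $\delta(Q)\log(e/\delta(Q))$.

*Proof.* Let $\bar Q$ be the original output law. Along a path of positive $\bar Q$-probability, put
$$M_i=\max_{0\le j\le i}\frac{\bar Q(x^j)}{Q(x^j)}\in[1,\infty].$$
Both $\bar Q(x^i)$ and $M_i$ depend only on $(Q_1,x_1,\dots,Q_i,x_i)$.

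The new sampler follows the old one, but keeps its $i$th token only with probability $M_{i-1}/M_i$. Otherwise it quits permanently. The probability of producing $x^i$ without quitting is
$$A(x^i)=\bar Q(x^i)/M_i\le Q(x^i),$$
with $A=0$ on $\bar Q$-null prefixes. From the quitting step onward, the sampler draws $x_i$ with probability proportional to $Q(x^i)-A(x^i)$.

Suppose inductively that the prefix $h=x^{i-1}$ has probability $Q(h)$. The part of that mass which has quit by step $i$ is $\sum_x\big(Q(hx)-A(hx)\big)$. Hence $hx$ has total probability $Q(hx)$, and perception is zero.

For $z>1$, let $\mathcal E_z$ be the event that some prefix has $\bar Q(x^i)>zQ(x^i)$. Stopping at the first such prefix gives $Q(\mathcal E_z)\le\bar Q(\mathcal E_z)/z$. Therefore $\bar Q(\mathcal E_z)\le\delta z/(z-1)$, where $\delta=\delta(Q)$. The quitting probability is
$$\mathbb E_{\bar Q}\Big[1-\frac1{M_n}\Big]\le\int_1^\infty\min\Big\{1,\frac{\delta z}{z-1}\Big\}\frac{dz}{z^2}=\delta\log\frac e\delta .\qquad∎$$

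Now fix a scheme with zero perception. A *splitting rule* assigns to a distribution $p$ on $\mathcal X$ a finite-valued random distribution $\mathbf p$ with mean $p$.

Given a law $\mu$ on $\mathcal X^n$, form a random model $\mathbf Q_\mu$ by splitting $\mu(\cdot\mid h)$ independently at every prefix $h$. Conditionals at null prefixes are taken to be uniform. Independence gives $\mathbb E\,\mathbf Q_\mu(x^n)=\mu(x^n)$.

Let $T_\sigma\mu$ be Alice's output law on $\mathbf Q_\mu$ when $S=\sigma$, averaged over the random model. Zero perception gives
$$\mathbb E_S\,T_S\mu=\mu. \tag{5}$$
Let $\mu_0$ be uniform, let $S_1,\dots,S_N$ be independent copies of $S$, and set $\mu_j=T_{S_j}\mu_{j-1}$. *Round $j$* is the experiment that runs the scheme with key $S_j$ on $\mathbf Q_{\mu_{j-1}}$.

**Lemma 2 (Stacking).** Suppose that in each round the average false-positive probability is at most $\alpha$ and the average miss probability is at most $\beta'$. Then
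$$(1-\beta')\log\frac1\alpha\le\frac{\log k}{N}+\log2 .$$

*Proof.* Given all the keys, draw $X^n\sim\mu_N$. By (5), its conditional law given $S^j$ is $\mu_j$.

Thus, given $S^{j-1}$, the pair $(S_j,X^n)$ has the watermarked law of round $j$. The product of its conditional marginals is the null law of that round. Applying data processing to Bob's test gives
$$I(S_j;Y\mid S^{j-1})\ge(1-\beta')\log(1/\alpha)-\log2.$$
The left sides sum to $I(S^N;Y)\le H(Y)\le\log k$. ∎

To prove the theorem, apply Lemma 1 and put $\beta'=\beta+\delta\log(e/\delta)$. Every $p$ with $\|p\|_\infty\le1/d$ is a mixture of uniform distributions on $d$-element sets, and these are admissible. Use such a mixture as the splitting rule. Then $\Pr[\mathbf p(x)>0]=d\,p(x)$.

Because the sampler is token-level, the split at $h$ is independent of the key and of the event of reaching $h$. Zero perception forces the emitted token to lie in the support of that split. Hence, almost surely, at every prefix of positive probability,
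$$\mu_j(x\mid h)\le d\,\mu_{j-1}(x\mid h)\le d^j/m .$$
The splitting rule is therefore available for $N=\lfloor\log_dm\rfloor$ rounds, and every model used lies in $\mathcal Q_\lambda$. Lemma 2 gives (1).

Starting from a base model $\mu_0$ and keeping $H(Y)$ in the proof of Lemma 2 gives Remark 1. ∎

### A.3 Proof of Theorem 2

Write $C=C(\lambda)$.

**Upper bound.** By Lemma 1 we may assume zero perception, at the cost of adding $\delta\log(e/\delta)$ to $\beta$. Fix $\eta>0$ and put $\Delta=\eta/4$. The *layers* of a distribution $p$ are the sets
$$\{x:\ e^{-(l+1)\Delta}<p(x)\le e^{-l\Delta}\},\qquad l=0,1,\dots$$
Split $p$ as follows. Choose a layer $A$ with probability $p(A)$, draw $U_1,\dots,U_d$ i.i.d. from $\nu=p(\cdot\mid A)$, and set $\mathbf p=\sum_lq_l\mathbf e_{U_l}$. This distribution is admissible whenever the $U_l$ are distinct.

Run $N=\lceil\log m/(C+\eta)\rceil$ rounds. Fix a position $i$ and, for $\tau\in(0,1]$, define
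$$\Psi_j=\mathbb E\,\mu_j(X_i\mid X^{i-1})^\tau$$
under the joint law used in Lemma 2. Thus $\Psi_0=m^{-\tau}$.

In round $j$, condition on $S^{j-1}$, on $X^{i-1}=h$, and on the layer $A$ chosen at $h$. Put $p=\mu_{j-1}(\cdot\mid h)$. The candidates $U_l$ are i.i.d. and independent of $W=S_j$. Given the candidates, zero perception implies $X_i\sim\mathbf p$.

Choose $Z$ among the indices $l$ with $U_l=X_i$, with probabilities proportional to $q_l$. Then $Z\sim q$ and $X_i=U_Z$. By (2),
$$\mathbb E\log r_W(X_i)\le C,\qquad r_W\le d .$$
The layer at $h$ is chosen independently of the key, so $\mu_j(x\mid h)=p(x)\,r_W(x)$ for $x\in A$.

For $z\le\log d$ we have $e^z\le1+z+dz^2/2$. Also, $r\log^2r$ is bounded on $[0,d]$. Consequently
$$\mathbb E\,r_W(X_i)^\tau\le1+\tau C+O_d(\tau^2)\le e^{\tau(C+\eta/4)}$$
for a small $\tau$ depending only on $d$ and $\eta$.

Within a layer, $p^\tau$ varies by a factor of at most $e^{\tau\Delta}$. Therefore $\Psi_j\le e^{\tau(C+\eta/2)}\Psi_{j-1}$, and
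$$\Psi_j\le m^{-\tau\eta/(2C+2\eta)}\qquad(0\le j<N). \tag{6}$$

Given $p$, the probability that two candidates coincide is at most
$$\binom d2\sum_A\max_{x\in A}p(x)\le\binom d2\frac{e^\Delta}{1-e^{-\Delta}}\,\|p\|_\infty .$$
Moreover, $\mathbb E\|p\|_\infty^{1+\tau}\le\Psi_{j-1}$. By (6), in every round each $Q_i$ is inadmissible with probability at most some $\varepsilon_m\to0$. This bound does not depend on the scheme or on $n$.

By Markov's inequality, more than $\gamma n$ positions are inadmissible with probability at most $\varepsilon_m/\gamma$. Lemma 2 now gives
$$\Big(1-\beta-\delta\log\frac e\delta-\frac{\varepsilon_m}\gamma\Big)\log\frac1\alpha\le(C+\eta)\frac{\log k}{\log m}+\log2 .$$
Let $k\to\infty$ with $\beta,\delta\to0$, then $m\to\infty$, then $\eta\to0$.

**Lower bound.** Take $(\nu,W,Z)$ with value $C'$ close to $C$. The side information consists of independent copies $W_i$ of $W$ and independent labels $U_i(x)\sim\nu$, for every position $i$ and token $x$.

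If $Q_i$ is admissible, Alice draws a random vertex $\sum_lq_l\mathbf e_{t_l}$ with mean $Q_i$. She draws $Z$ from its conditional law given $(W_i,U_i(t_1),\dots,U_i(t_d))$ and emits $t_Z$. If $Q_i$ is inadmissible, she samples from it directly. Perception is zero.

Bob reads the whole text and forms
$$e_i=\gamma+(1-\gamma)\,r_{W_i}(U_i(x_i)).$$
He accepts if $\prod_ie_i\ge1/\alpha$. For a fixed text, the $e_i$ are independent with mean one, so the false-positive probability is at most $\alpha$.

Under watermarking, $\log e_i\in[\log\gamma,\log d]$. At admissible positions its conditional mean is at least $C'+\log(1-\gamma)$. If at most $\gamma n$ positions are inadmissible, the conditional means therefore sum to at least $n\big((1-\gamma)C'-H_2(\gamma)\big)$. By Azuma's inequality, $\beta\to0$ for any smaller fixed value of $n^{-1}\log(1/\alpha)$. Since $k=m^n$, the lower bound follows.

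**The case $\lambda=1/d$.** For every set $A$,
$$\Pr[U_Z\in A\mid W]\le1-(1-\nu(A))^d.$$
Hence the decreasing rearrangement of $r_W$ on $[0,1]$ is majorized by $d(1-z)^{d-1}$. Convexity of $r\log r$ gives
$$C\le\int_0^1 d\,z^{d-1}\log\big(d\,z^{d-1}\big)\,\mathrm dz=\log d-1+1/d .$$
To approach equality, take $\nu$ uniform on a fine grid and choose the largest label, breaking ties at random. ∎

### A.4 Proof of Theorem 3(a)

Let $s$ attain the maximum in (3), and write $\theta=\theta(s)$. Choose $\rho'>\rho$ with $(s-1)(\rho'-\rho)\le\eta/2$. Set
$$p=(1-1/m)^L,\qquad V=\lceil L^2/p\rceil,\qquad N=\Big\lfloor\frac{\log k}{\log(V+1)}\Big\rfloor,$$
and use the threshold $k^{-\rho'}$. The window length $L$ will be a large constant, so $n=NVL=O(\log k)$.

**False positives.** Choose $z\in(0,1)$ with $z\rho'>\rho$. For any fixed digest, Markov's inequality applied to $\prod_jS_{j,Y_j}^{-z}$ bounds the acceptance probability by $k^{-z\rho'}(1-z)^{-N}$. This is at most $k^{-\rho}$ when $L$ is large.

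**Misses.** Condition on earlier tokens, earlier red tokens and the secrets of earlier windows. Since the model is oblivious, $Q_i$ is determined and $B_i$ is uniform. Given $B_i$ as well, $X_i\sim Q_i$. Thus
$$\mathbb E\big[(1-Q_i(B_i))^{s-1}\mathbf 1\{X_i\ne B_i\}\big]=\frac1m\sum_x(1-Q_i(x))^s\le1-\frac\theta m\le\Big(1-\frac1m\Big)^\theta .$$
The first inequality holds because a convex function is maximized at a vertex. The second is Bernoulli's inequality.

Multiplying over a window gives $\mathbb E[\Pi^{s-1}\mathbf 1\{\text{clean}\}]\le p^\theta$. Each window is also clean with conditional probability exactly $p$. In a clean window, $S_{j,w}\le\Pi$. Conditionally on earlier blocks, and for large $L$, we obtain
$$\mathbb E\,S_{j,Y_j}^{s-1}\le Vp^\theta+(1-p)^V\le Vp^\theta+e^{-L^2}\le(V+1)p^\theta .$$
Markov's inequality now gives
$$\beta\le k^{(s-1)\rho'}\big((V+1)p^\theta\big)^N.$$
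Since $\log(V+1)\sim\log(1/p)$ as $L\to\infty$, this is at most $k^{-E(\rho)+\eta}$ for large $L$ and then large $k$. ∎

### A.5 Proof of Theorem 4

The case $s=1$ is an equality, so assume $s>1$.

**Step 1: Bernoulli variables.** Let $\xi_j$ be i.i.d. $\mathrm{Ber}(p)$. Put $G=\sum_jq_j\xi_j$ and $M(p)=\mathbb E\,G^s$. Differentiating one coordinate at a time gives
$$pM'(p)=\sum_j\mathbb E\big[G^s-(G-q_j\xi_j)^s\big].$$
The tangent to $z\mapsto z^s$ at $(1-q_j)G$ gives
$$(G-q_j\xi_j)^s\ge(1-q_j)^sG^s+s\,q_j(1-q_j)^{s-1}G^{s-1}(G-\xi_j).$$
Put $w_j=\mathbb E[G^{s-1}\xi_j]$, so that $\sum_jq_jw_j=M(p)$. Then
$$pM'(p)\le\theta M(p)+s\sum_jq_j(1-q_j)^{s-1}\big(w_j-M(p)\big). \tag{7}$$

For $i\ne j$, with $R=\sum_{l\ne i,j}q_l\xi_l$,
$$w_i-w_j=p(1-p)\,\mathbb E\big[(R+q_i)^{s-1}-(R+q_j)^{s-1}\big].$$
So $w_j$ is ordered like $q_j$, while $(1-q_j)^{s-1}$ is ordered oppositely. The sum in (7) is their covariance under $q$, which is nonpositive by Chebyshev's association inequality.

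Therefore $M(p)/p^\theta$ is nonincreasing. Since $M(1)=1$,
$$M(p)\ge p^\theta\qquad(0<p\le1). \tag{8}$$
Also $M'(1)=\theta$. Taking $p$ close to $1$ shows that the order in (4) cannot be increased.

**Step 2: Reduction to Bernoulli variables.** Put $r=s/\theta$ and $v_j=F_j^r$. By scaling, assume $\mathbb Ev_j=1$ and $v_j\in[0,K]$ for some $K>1$. We must show that
$$\Phi(\nu)=\mathbb E_{v_j\sim\nu}\Big(\sum_jq_jv_j^{1/r}\Big)^s\ge1$$
for every law $\nu$ on $[0,K]$ with mean one. By weak compactness, $\Phi$ has a minimizer $\nu$ among these laws.

Under this minimizer, put $R_j=\sum_{l\ne j}q_lv_l^{1/r}$ and
$$H(v)=\sum_j\mathbb E\big(q_jv^{1/r}+R_j\big)^s .$$
Differentiating $\Phi$ along mixtures shows that $\nu$ minimizes $\int H\,d\nu'$ among mean-one laws $\nu'$. Let $\mathcal L$ be a supporting line at $1$ of the convex envelope of $H$. Then $H-\mathcal L\ge0$, with equality on the support of $\nu$.

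For real $z$,
$$H'(e^z)=\frac sr\sum_jq_j\,\mathbb E\Big[e^{(1/r-1)z}\big(q_je^{z/r}+R_j\big)^{s-1}\Big].$$
Each integrand is log-convex in $z$, and strictly so when $R_j>0$. That event has positive probability, so $H'(e^z)$ is strictly convex in $z$. Hence there is $v_0\in[0,K]$ such that $H$ is strictly concave on $[0,v_0]$ and strictly convex on $[v_0,K]$.

The nonnegative function $H-\mathcal L$ therefore has no zero in $(0,v_0)$ and at most one in $[v_0,K]$. So $\nu$ is supported on $\{0,v_1\}$ for some $v_1\ge1$. By (8),
$$\Phi(\nu)=v_1^{\theta}M(1/v_1)\ge1.\qquad∎$$

### A.6 Proof of Theorem 3(b)

We first pass from independent candidates to distinct tokens. For $F:\mathcal X\to[0,\infty)$, write $QF=\sum_xQ(x)F(x)$. Norms of $F$ are taken under the uniform distribution.

**Lemma 3.** Let $s_0\ge2$, and suppose $\epsilon=d^2\lambda^{-s_0}/m\le1$. Put
$$\vartheta(s)=(1-\epsilon)\theta(s)+\epsilon s.$$
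If $Q$ is a uniformly random vertex and $1\le s\le s_0$, then
$$\mathbb E(QF)^s\ge\|F\|_{s/\vartheta(s)}^s .$$

*Proof.* We may assume $s>1$ and $\|F\|_1=1$. For $z\ge-1$, define the nonnegative convex function
$$\psi(z)=(1+z)^s-1-sz=s(s-1)z^2\int_0^1(1-w)(1+wz)^{s-2}\,dw .$$
We have $\psi(\lambda z)\ge\frac12\lambda^{s_0}\psi(z)$, by considering three cases.

- If $s\ge2$, use $1+w\lambda z\ge\lambda(1+wz)$.
- If $s<2$ and $z\ge0$, replacing $z$ by $\lambda z$ increases the integral.
- If $s<2$ and $z<0$, both integrals lie in $[\frac12,1]$.

Let $t_1,\dots,t_d$ be independent uniform tokens, and put
$$A=\mathbb E\,\psi(QF-1),\qquad A'=\mathbb E\,\psi\Big(\sum_jq_jF(t_j)-1\Big),\qquad A_0=\mathbb E\,\psi(F(t_1)-1).$$
Conditioning on $t_1$ and using Jensen's inequality gives $A'\ge\frac12\lambda^{s_0}A_0$.

A collision among the $t_j$ has probability at most $d^2/(2m)$. Given a collision, each $t_j$ is still uniform, so the conditional contribution to $A'$ is at most $A_0$ by Jensen's inequality. Given no collision, it equals $A$. Hence $A'\le A+\epsilon A'$.

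By Theorem 4 and then Hölder's inequality,
$$\mathbb E(QF)^s=1+A\ge(1+A')^{1-\epsilon}\ge\|F\|_{s/\theta(s)}^{s(1-\epsilon)}\,\|F\|_1^{s\epsilon}\ge\|F\|_{s/\vartheta(s)}^s .\qquad∎$$

Take $s_0=\max\{2,4d/\rho\}$, and let $m$ be large enough that $\epsilon\le\min\{1,\rho\}/4$. Put
$$\varrho=\rho-\epsilon,\qquad E'=E(\rho)+2s_0\epsilon,\qquad \ell=\log k .$$
Then
$$\frac{\vartheta(s_0)}{s_0}\le\varrho,\qquad\vartheta(s)-(s-1)\varrho\le1+E'\quad(1\le s\le s_0). \tag{9}$$
Implied constants below depend only on $m,\lambda,\rho$.

**Step 1: A random model.** Place an independent uniform vertex at every prefix, and let $\pi$ be the probability of each vertex. Fix $B=b$, and consider trajectories $\omega=(Q_1,x_1,\dots,Q_n,x_n)$.

Unwatermarked sampling has law $P(\omega)=\prod_i\pi\,Q_i(x_i)$. Under $P$, the text is uniform. Let $P_\sigma$ be Alice's trajectory law when $S=\sigma$, and define
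$$\bar P=\mathbb E_SP_S,\qquad P^y=\mathbb E_S[g(y,S,b)P_S],\qquad\alpha_y=\mathbb E_S\,g(y,S,b).$$
On the support of $P$, put $\Lambda_y=P^y/P$.

The average miss probability is $\sum_\omega(\bar P-P^{Y(\omega)})(\omega)$, a sum of nonnegative terms. By data processing, the average perception is at least $\sum_\omega(P-\bar P)_+(\omega)$. Adding these and averaging over $B$ gives
$$\beta+\delta\ge\mathbb E_{B,P}(1-\Lambda_Y)_+. \tag{10}$$
We also have $\mathbb E_{B,P}\,\alpha_Y\le k^{-\rho}$.

Call $(b,y)$ *good* if $P(Y=y)\ge1/(k\ell)$ and $\alpha_y\le\ell k^{-\rho}$. Good pairs have total probability at least $1-2/\ell$. It therefore suffices to bound $\mathbb E_P[(1-\Lambda_y)_+\mid Y=y]$ from below for each good pair.

**Step 2: Tilting one token.** Let $v:\mathcal X\to[0,\infty)$ have uniform mean one. For $s\in[1,s_0]$, put
$$F=v^{\vartheta(s)/s},\qquad G=QF,\qquad\mathcal Z(s)=\mathbb E\,G^s .$$
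Lemma 3 gives $\mathcal Z(s)\ge1$.

Draw $Q$ with probability $\pi G^s/\mathcal Z(s)$, and then draw $X$ with probability $Q(x)F(x)/G$. Define
$$a=\log\frac{G^s}{\mathcal Z(s)},\qquad c=\log\frac{F(X)}G,\qquad u=\log v(X),$$
and denote their means by $\bar a,\bar c,\bar u$. The first two means are relative entropies, so they are nonnegative. The identity $a+sc=\vartheta(s)u-\log\mathcal Z(s)$ gives
$$\bar a+s\bar c\le\vartheta(s)\,\bar u. \tag{11}$$

We now choose $s$. If $\bar c\le\varrho\bar u$ at $s=1$, choose $s=1$. Otherwise note that (9) and (11) give $\bar c\le\varrho\bar u$ at $s=s_0$. By continuity we can then choose $s$ with $\bar c=\varrho\bar u$. In both cases, (9) and (11) yield
$$\bar c\le\varrho\,\bar u,\qquad\bar a+\bar c\le(1+E')\,\bar u. \tag{12}$$

We also need variance bounds. For $M\ge0$ and $z\le M$,
$$z^2\le(2+M)(z-1+e^{-z}).$$
A log-likelihood ratio $z$ satisfies $\mathbb Ee^{-z}\le1$ under its numerator law. If it is bounded above by $M$, it therefore satisfies $\mathbb Ez^2\le(2+M)\mathbb Ez$.

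Here $a\le\log(1/\pi)$ and $c\le\log(1/q_d)$. Moreover, $u$ is an affine function of $(a,c)$ with bounded coefficients. Together with (11), this gives
$$\operatorname{Var}a+\operatorname{Var}c+\operatorname{Var}u=O(\bar u). \tag{13}$$

**Step 3: Tilting the trajectory.** Fix a good pair. Let $\phi(h)=P(Y=y\mid\text{prefix }h)$, and put
$$I_y=\log\frac1{P(Y=y)}\le\ell+\log\ell.$$
At each prefix $h$ with $\phi(h)>0$, apply Step 2 to $v(x)=\phi(hx)/\phi(h)$. This defines a trajectory law $\tilde P$ with increments $a_i,c_i,u_i$. On its support,
$$Y=y,\qquad\sum_iu_i=I_y,\qquad\frac{\tilde P}{P}=e^{\sum_i(a_i+c_i)}. \tag{14}$$

By (12), the variables $c_i-\varrho u_i$ and $a_i+c_i-(1+E')u_i$ have nonpositive conditional means. By (13) and (14), their conditional variances have expected sum $O(\ell)$, whatever the length $n$. Apply Chebyshev's inequality to the two centered martingales. With $\tilde P$-probability $1-o(1)$,
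$$\sum_ic_i\le\varrho I_y+\ell^{2/3},\qquad\sum_i(a_i+c_i)\le(1+E')I_y+\ell^{2/3}. \tag{15}$$

We now use that Alice is token-level. For $\omega$ in the support of $\tilde P$, the quantity $P_\sigma(\omega)e^{\sum_ia_i}$ is the probability of $\omega$ when vertices are drawn from the tilted laws and tokens are drawn by Alice. These quantities sum to at most one. Multiplying by $g(y,\sigma,b)$ and averaging over $\sigma$ gives
$$\mathbb E_{\tilde P}\big[\Lambda_ye^{-\sum_ic_i}\big]\le\alpha_y .$$

By Markov's inequality, $\Lambda_y\le\ell\,\alpha_ye^{\sum_ic_i}$ with $\tilde P$-probability at least $1-1/\ell$. On the intersection of this event with (15),
$$\Lambda_y\le\ell^2k^{-\rho}(k\ell)^{\varrho}e^{\ell^{2/3}}=o(1), \tag{16}$$
because $\varrho<\rho$.

Changing measure back with (14) and (15), we obtain
$$\mathbb E_P[(1-\Lambda_y)_+\mid Y=y]\ge(1-o(1))\,e^{-E'I_y-\ell^{2/3}}\ge k^{-E'-o(1)} .$$
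Since $E'=E(\rho)+2s_0d^2\lambda^{-s_0}/m$, inequality (10) proves the first assertion.

**Step 4: The case $\rho>J$.** Take $m$ large enough that
$$\vartheta'(1)=(1-\epsilon)J+\epsilon\le\varrho.$$
In Step 2 we have $\mathcal Z(s)\ge1=\mathcal Z(1)$. Differentiating at $s=1$ gives
$$0\le\mathcal Z'(1)=\bar a+(\vartheta'(1)-1)\,\bar u .$$
At $s=1$ we also have $\bar a+\bar c=\bar u$, so $\bar c\le\vartheta'(1)\bar u\le\varrho\bar u$.

Step 2 therefore always selects $s=1$. Then $a_i+c_i=u_i$, and (14) shows that $\tilde P=P(\cdot\mid Y=y)$. By (16), every good pair satisfies
$$\mathbb E_P[(1-\Lambda_y)_+\mid Y=y]=1-o(1).$$
Inequality (10) gives $\beta+\delta\ge1-o(1)$. ∎
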